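\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\ensuremath{\mathbf{P}}}
\newcommand{\OO}{\ensuremath{\mathbf{O}}}

\begin{document}

\title{Dialogical Validity, Lost Games, and Countermodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of a theorem of Catta, Moot and Retor\'e: a first order formula without equality is true in all interpretations exactly when the Proponent has a winning strategy in their dialogical game. The proof uses no deductive calculus. If the formula has a countermodel, the Opponent survives by telling the truth about it. If the Opponent survives against one explicit strategy, the atoms she has conceded form a countermodel. The argument adapts one that Krivine gave for a different game. It applies both when $\bot$ is an ordinary atom and when $\bot$ is a falsum that nobody may assert.
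\end{abstract}

\section{Introduction}

We propose a direct route between two accounts of logical validity. In the model-theoretic account, a formula is valid when no interpretation makes it false. In the dialogical account, which goes back to Lorenzen \cite{LL}, it is valid when a Proponent can uphold it against every line of questioning by an Opponent. Catta, Moot and Retor\'e \cite{CMR} designed a game of this kind for the study of textual entailment, and showed that it captures classical first order validity.

Their proof goes through a sequent calculus. They turn strategies into derivations, permute rules to bring derivations into a ``strategic'' form, turn these back into strategies, and appeal to the completeness of the calculus. This builds on Herbelin's propositional work \cite{Her}. The proofs we know for neighbouring Lorenzen games also rely on a calculus, both for intuitionistic logic \cite{Fel,FKW,Cat} and for classical logic \cite{Cle}.

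Our plan comes from elsewhere. Krivine \cite{Kri} (see also \cite{KL}) characterised validity by a different game, played on normal forms $\forall\vec x\,(\Phi_1,\dots,\Phi_n\rightarrow A)$. We take from him the idea of always playing the first move not yet tried, and of reading a countermodel off a lost play. Behind this lie Hintikka's model sets and systematic tableaux \cite{Hin,Smu}; similar exhaustive strategies occur in the model existence game \cite{Vaa} and in provability games for modal logic \cite{FOPF}.

The plan needs an adjustment for the game of \cite{CMR}. There the Proponent may assert an atom only after the Opponent has done so, and yet must answer an attack on an existential formula at once. A legal move can therefore be fatal when it comes too early. We make the Proponent wait until a formula is \emph{ready}, and observe that he never waits forever for a true one. (Postponing a defence in order to collect concessions also appears in \cite{Ala}.)

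Section~2 recalls the game and Section~3 proves the theorem. Section~4 applies the construction to a failed entailment. The proof is shorter than the earlier one for three reasons:
\begin{itemize}
\item It uses no completeness theorem, no admissibility of structural rules and no translation between trees. Its only prerequisites are Tarski's definition of truth and the substitution lemma.
\item The rule permutations are replaced by the two-line Lemma~\ref{lem:ready}.
\item The countermodel is verified by one induction, which treats all connectives and quantifiers together and needs no normal form.
\end{itemize}

\section{Dialogical Logic}

The definitions in this section are those of \cite[Section~3]{CMR}. Remark~\ref{rem:reading} records how we read two clauses that are loosely worded there.

\subsection{Language}

Formulas are built with $\wedge,\vee,\Rightarrow,\forall,\exists$ over any first order signature, without logical equality, and with variables $v_0,v_1,\dots$ They may have free variables. An \emph{interpretation} is a structure together with an assignment. Substitution $A[t/x]$ renames bound variables to avoid capture. The \emph{size} of a formula is its number of connectives and quantifiers, so substitution preserves size.

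The negation $\neg A$ abbreviates $A\Rightarrow\bot$, where $\bot$ is atomic. Everything below holds under either of two conventions.
\begin{itemize}
\item[(a)] $\bot$ is an atom like any other, both in games and in interpretations.
\item[(b)] $\bot$ is false in every interpretation, and no player may assert it.
\end{itemize}
The definitions of \cite{CMR} have no rule for $\bot$, which amounts to (a). The third entailment example of that paper is played according to (b).

\subsection{Attacks and Defences}

\begin{center}
\begin{tabular}{l|l|l}
Formula & Attacks & Defences against the attack\\ \hline
$B\Rightarrow C$ & $B$ & $C$\\
$B_1\wedge B_2$ & $\wedge_i$, for $i=1,2$ & $B_i$\\
$B_1\vee B_2$ & $\vee$ & $B_1$ and $B_2$\\
$\forall x B$ & $\forall[t/x]$, for any term $t$ & $B[t/x]$\\
$\exists x B$ & $\exists$ & $B[t/x]$, for any term $t$
\end{tabular}
\end{center}
Attacks are written $(?,s)$ and defences $(!,A)$. When $A$ is a formula, the moves $(?,A)$ and $(!,A)$ \emph{assert} $A$. Atoms cannot be attacked.

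\subsection{Games}

\begin{definition}
A \emph{game} for $F$ is a finite or infinite sequence of moves $M_0,M_1,\dots$ with $M_0=(!,F)$. Even moves belong to the Proponent \PP{} and odd moves to the Opponent \OO. Each move after $M_0$ points to an earlier one, its \emph{enabler}, and is either an attack on the formula that its enabler asserts or a defence against its enabler. Moreover:
\begin{itemize}
\item[(G1)] an \OO-move is enabled by the move just before it, and a \PP-move by some \OO-move;
\item[(G2)] \PP{} asserts an atom only if \OO{} has asserted it earlier;
\item[(G3)] \PP{} never answers the same attack twice with the same subformula occurrence.
\end{itemize}
\end{definition}

A move is \emph{legal} after a finite game if appending it gives a game. A game is \emph{won} by \PP{} if it ends with a \PP-move after which \OO{} has no legal move.

\subsection{Strategies}

The \emph{fresh variable} of a finite game is the first variable that occurs neither in an asserted formula nor in the term of a universal attack.

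\begin{definition}
A \emph{strategy} for $F$ is a non-empty set $S$ of finite games for $F$, closed under non-empty prefixes, such that for every $G\in S$:
\begin{itemize}
\item[(S1)] if $G$ ends with a \PP-move, its continuations in $S$ are all the legal \OO-moves in which the term chosen by \OO, if any, is the fresh variable of $G$;
\item[(S2)] if $G$ ends with an \OO-move, it has at most one continuation in $S$;
\item[(S3)] if $G$ ends with the \OO-move $(?,\exists)$, it is continued in $S$ by a defence against that move.
\end{itemize}
\end{definition}

A \emph{branch} of $S$ is a maximal game, finite or infinite, whose finite non-empty prefixes lie in $S$. By (S1), a branch is won by \PP{} exactly when it ends with a \PP-move. We call the other branches \emph{lost}. Thus a branch is lost exactly when \OO{} replies in it to every \PP-move.

\subsection{Validity}

\begin{definition}
A strategy is \emph{winning} if it has no lost branch. A formula is \emph{dialogically valid} if it has a winning strategy.
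\end{definition}

\begin{remark}\label{rem:reading}
In \cite{CMR} all the games of a winning strategy are said to be won by \PP. Since strategies are closed under prefixes, we understand this of branches. Also, the first clause of the definition of strategy there exempts positions in which \OO{} may choose a term. We understand the exemption as restricting only that term. So when \PP{} attacks $(\forall xB)\Rightarrow C$, the strategy must provide for both the counterattack and the defence. This is necessary: without the counterattack, \PP{} would win the invalid formula $((\forall x\,a(x))\Rightarrow b)\Rightarrow b$.
\end{remark}

\section{Dialogical and Classical Validity Coincide}

\begin{theorem}[Catta, Moot, Retor\'e]\label{thm}
Under either convention on $\bot$, a first order formula without equality is dialogically valid if, and only if, it is true in all interpretations.
\end{theorem}

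The two directions are Propositions~\ref{prop:sound} and~\ref{prop:complete}.

\subsection{From Countermodels to Lost Games}

\begin{proposition}\label{prop:sound}
If $F$ is false in some interpretation, every strategy $S$ for $F$ has a lost branch.
\end{proposition}

\begin{proof}
We follow a branch of $S$, carrying along an interpretation in which
\begin{itemize}
\item[$(*)$] $F$ is false, the formulas asserted by \OO{} are true, and the formulas attacked by \OO{} are false, as are all possible defences against her attacks.
\end{itemize}
This holds after $M_0$, and \PP-moves do not affect it. So it suffices to find, for a game $G\in S$ that satisfies $(*)$ and ends with a \PP-move $M$, a reply in $S$ that maintains $(*)$.

Let $y$ be the fresh variable of $G$. Changing the value of $y$ preserves $(*)$. Indeed, among the formulas concerned, $y$ can be free only in defences against $(?,\exists)$, and these are instances of a false existential formula in which $y$ does not occur.

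\emph{Suppose that $M$ asserts a false formula $A$.} By (G2) and $(*)$, $A$ is not atomic, and \OO{} attacks it. If $A$ is $B\Rightarrow C$, then $B$ is true and $C$ is false. If $A$ is a disjunction or is existential, all defences are false. If $A$ is a conjunction, she asks for a false conjunct. If $A$ is $\forall xB$, we give $y$ a value that makes $B[y/x]$ false, and she chooses $y$.

\emph{Suppose that $M$ asserts nothing false.} By $(*)$, $M$ is neither $M_0$ nor a defence. So it attacks a formula $A$ asserted by \OO, which is true, and \OO{} defends with a true formula. If $A$ is $B\Rightarrow C$, then $M$ asserts $B$, so $B$ and hence $C$ are true. If $A$ is a conjunction or is universal, the requested formula is true. If $A$ is a disjunction, she picks a true disjunct. If $A$ is $\exists xB$, we give $y$ a value that makes $B[y/x]$ true, and she chooses $y$.

The reply asserts nothing false, so it is legal under either convention, and it lies in $S$ by (S1).
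\end{proof}

\subsection{From Lost Games to Countermodels}

\begin{proposition}\label{prop:complete}
If $F$ is true in all interpretations, it has a winning strategy.
\end{proposition}

We discard the symbols of the signature that do not occur in $F$, so that the language is countable. This affects neither the validity of $F$ nor the replies required by (S1), since \OO{} only chooses variables.

Let $G$ be a game or the empty sequence. The interpretation $I_G$ has the set of terms as its domain, each term denotes itself, and an atom is true exactly when \OO{} asserts it in $G$. Under convention (b) this makes $\bot$ false, as it should. Call an attack \emph{successful} if the formula it asserts, if any, is true and all defences against it are false. Every element of $I_G$ is named by a term, so the five rows of the table are the five clauses of the definition of truth:
\begin{itemize}
\item[$(\dagger)$] in $I_G$, a non-atomic formula is false if, and only if, some attack on it is successful.
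\end{itemize}

We want \PP{} to try every move, but he must not hurry. Take $(\forall x\,c(x))\Rightarrow\exists x\,c(x)$. If he answers the first attack with $\exists x\,c(x)$, then \OO{} plays $(?,\exists)$, and (G2) forbids the defence that (S3) demands. He should first make \OO{} concede some $c(t)$. This suggests the following definition, by induction on size.

\begin{definition}
An atom is \emph{ready} in $G$ if \OO{} asserts it in $G$. A formula $\exists xB$ is ready in $G$ if some $B[t/x]$ is. Every other formula is ready in $G$.
\end{definition}

\begin{lemma}\label{lem:ready}
A formula true in $I_G$ is ready in some finite prefix of $G$, and hence in all longer prefixes.
\end{lemma}

\begin{proof}
By induction on size. A true atom is asserted by \OO{} at some point, a true formula $\exists xB$ has a true instance $B[t/x]$, and the other formulas are always ready.
\end{proof}

We now define the strategy. Identify a \PP-move with its content together with the index of its enabler, and fix a list $m_0,m_1,\dots$ of all such moves. A move is \emph{available} in a finite game $G$ if
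\begin{itemize}
\item it attacks an assertion made by \OO{} in $G$, or defends against an attack made by \OO{} in $G$;
\item the formula it asserts, if any, is ready in $G$;
\item \PP{} has not yet played it.
\end{itemize}
An available move is legal at \PP's turn, and stays available until it is played. The strategy $S_F$ opens with $(!,F)$, contains the \OO-moves prescribed by (S1), and continues as follows.
\begin{quote}
If \OO{} has just played $(?,\exists)$, the turn is \emph{forced}, and \PP{} plays the first available defence against that attack. Otherwise he plays the first available move, if there is one.
\end{quote}
This is a strategy. Since $F$ is valid, Lemma~\ref{lem:ready} applied to the empty sequence shows that $F$ is ready from the start. So the opening move is legal, and \PP{} only ever asserts ready formulas. When \OO{} attacks $\exists xB$, which \PP{} has just asserted, some $B[t/x]$ is therefore ready, and (S3) is met.

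In the next two lemmas, $G$ is a lost branch of $S_F$ and truth refers to $I_G$.

\begin{lemma}\label{lem:fair}
Let $m$ be an attack on an assertion of \OO{} in $G$, or a defence against an attack of \OO{} in $G$. If $m$ asserts nothing false, then \PP{} plays $m$ in $G$.
\end{lemma}

\begin{proof}
Suppose not. By Lemma~\ref{lem:ready}, $m$ is available from some point on. So \PP{} is never short of a move, and since \OO{} always replies, $G$ is infinite. At a forced turn \PP{} asserts a smaller formula than at his previous turn, so infinitely many turns are unforced. Once $m$ is available, each of these turns uses up a new move listed before $m$. But there are only finitely many such moves.
\end{proof}

\begin{lemma}\label{lem:truth}
In $G$, every formula that \OO{} attacks is false and every formula that \OO{} asserts is true.
\end{lemma}

\begin{proof}
We prove both claims together, by induction on the size of the formula $A$. Any formula asserted in an attack on $A$, or in a defence against such an attack, is smaller than $A$.

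Suppose that \OO{} attacks $A$. The formula her attack asserts, if any, is true by induction. If some defence $B$ were true, \PP{} would play it by Lemma~\ref{lem:fair}. The only way to reply to a defence is to attack it, so \OO{} would attack $B$, and $B$ would be false by induction. Hence the attack is successful, and $A$ is false by $(\dagger)$.

Suppose that \OO{} asserts $A$ and that $A$ is false. Then $A$ is not atomic, by the definition of $I_G$. By $(\dagger)$ some attack on $A$ is successful, and by Lemma~\ref{lem:fair} \PP{} plays it. In reply, \OO{} either attacks the formula he has just asserted, which is true, or asserts a defence, which is false. Both contradict the induction hypothesis.
\end{proof}

In a lost branch $G$, the first move of \OO{} attacks $F$, so $F$ would be false in $I_G$ by Lemma~\ref{lem:truth}. As $F$ is valid, $S_F$ has no lost branch. This proves Proposition~\ref{prop:complete}, and with it Theorem~\ref{thm}.\qed

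\section{A Failed Textual Entailment}

The definition of $S_F$ and Lemmas~\ref{lem:fair} and~\ref{lem:truth} need only that $F$ is ready from the start, which holds for every implication. So the same strategy explains why an entailment fails. Consider the fourth example of \cite{CMR}, writing $su$, $sc$ and $n$ for \emph{Swede}, \emph{Scandinavian} and \emph{won a Nobel prize}:
\[
F=\bigl(\exists x\,(sc(x)\wedge n(x))\wedge\forall x\,(su(x)\Rightarrow sc(x))\bigr)\Rightarrow\exists x\,(su(x)\wedge n(x)).
\]
Against $S_F$, \OO{} concedes $sc(y)$ and $n(y)$ for one variable $y$. Each time \PP{} proposes $su(t)\wedge n(t)$, she asks for the first conjunct. No atom $su(t)$ ever becomes ready, so \PP{} can neither answer nor attack $su(t)\Rightarrow sc(t)$. The branch is lost, and its countermodel has one Scandinavian laureate and no Swede.

\section{Conclusion}

We have shown that the equivalence of dialogical and classical validity can be read directly off the game: a countermodel tells the Opponent how to survive, and her survival against $S_F$ describes a countermodel. Proposition~\ref{prop:sound} uses neither (G3) nor (S3), so the theorem remains true if either restriction is dropped.

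The argument uses classical reasoning and concerns the existence of strategies. It does not convert a given sequent derivation into a strategy; for that purpose the translations of \cite{CMR} remain the appropriate tool.

\end{document}
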